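# Characterizing Benign Overfitting in the Pretraining of In-Context Learners

Claude

*Autonomous unpublished manuscript*

## Abstract

An attention model pretrained on noisy regression prompts can have far more parameters than prompts, and can then fit every prompt exactly. We determine when this is harmless for the standard linear attention model of in-context linear regression. Treating pretraining as overparameterized meta learning, we prove a necessary and sufficient condition for benign overfitting. It follows from dimension-free upper and lower bounds on the excess risk, which match up to constants whenever the variance is below a fixed threshold. Besides the familiar variance and bias, the risk contains a third term: interpolation reweights the tasks, and this inflates every step size of the learned in-context algorithm. More tasks do not remove this term. At a fixed context length, the interpolator is therefore inconsistent for every fixed infinite-dimensional input covariance, including those that are benign in ordinary regression.

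## 1 Introduction

In-context learning (ICL) is the ability of a pretrained model to solve a new task from a few examples placed in its prompt. Its standard theoretical test case is linear regression [7]. There, one layer of linear attention performs one gradient step on the examples, and pretraining learns the matrix of step sizes [8, 9, 10]. With inputs of dimension $d$, this matrix has $d^2$ entries. If there are fewer than $d^2$ pretraining prompts, training to convergence fits all of them, noise included.

Chen, Lu and Chen [1] call this regime *meta level overparameterization* and study it for model agnostic meta learning (MAML) [23]. Their idea is to absorb the adaptation step into the features. Meta training then becomes minimum-norm regression, governed by a weight matrix that depends on the adaptation rule, and the variation across tasks enters as a separate error term. They find that this term is of lower order for MAML. We apply their idea to a learner that meta-learns the step sizes instead of the initialization, in order to answer the following question.

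> *When does an in-context learner that interpolates its pretraining prompts still perform optimally on new tasks?*

The answer differs from that for regression and for MAML, because here the cross-task term can dominate.

### 1.1 Prior art

Three lines of work are relevant.

**Benign overfitting in regression.** For well-specified regression with independent coordinates, the variance of the minimum-norm interpolator is determined by the covariance spectrum [2, 3]. Precise formulas use an implicit ridge parameter [4, 5], which we also use. Misspecification and dependent coordinates are both listed as open directions in [2], and ICL pretraining has both.

The closest result to our mechanism is due to Shamir [6]. He showed that under misspecification the interpolator approaches a least squares solution weighted by inverse squared tail norms, which is inconsistent in general. His analysis assumes a fixed or slowly growing number of leading coordinates, tail norms bounded below, and a tail covariance of norm $o(M^{-2})$ for $M$ samples. Our Theorem 1 establishes such a reweighting for ICL without these assumptions and with the sharp error. Our Theorem 2 finds its sign and size.

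**Pretraining of linear attention.** The population optimum is known [9, 10, 11]. Wu et al. [11] bound the number of tasks needed by one-pass SGD, which does not interpolate. Their bound tends to zero at any fixed context length. Lu et al. [12] derive learning curves of the minimum-norm solution for isotropic inputs, with context length proportional to $d$ and order $d^2$ prompts. They note that some steps are heuristic. Later work adds task covariance [13] and studies critical behavior [14] in the same scaling. These works leave open which input covariances and context lengths make interpolation consistent.

**Benign overfitting in transformers.** Frei and Vardi [15] show that a model pretrained on clean classification tasks can benignly memorize noisy examples *inside a test prompt*. Magen et al. [16] treat single-task classification, and [17] concerns memorizing pretraining tasks in a feature-selection model. Table 1 compares the closest results.

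**Table 1.** Closely related results.

| Work | Model | Solution | Input covariance | Result |
|---|---|---|---|---|
| Chen et al. [1] | MAML, iMAML | minimum norm | general | sufficient condition |
| Shamir [6] | misspecified regression | minimum norm | small head, nearly orthogonal tail | limit of the estimator |
| Wu et al. [11] | ICL | one-pass SGD | general | upper bound |
| Lu et al. [12], Letey et al. [13] | ICL | ridge, minimum norm | isotropic | proportional asymptotics |
| This paper | ICL | minimum norm | general | necessary and sufficient condition |

### 1.2 This work

To our knowledge, this is the first characterization of benign overfitting in ICL pretraining.

**Technical challenges.**

**T1)** After adaptation is absorbed, each feature is a rank-one matrix whose entries are polynomials of degree four. The norm of its low-variance part need not concentrate.

**T2)** The regression is misspecified. The cross-task error is uncorrelated with the features, but it is not centered given them.

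**T3)** For a fixed covariance, the variance can vanish as slowly as an inverse logarithm. The bounds therefore cannot lose logarithmic factors.

**Contributions.**

**C1)** We show that the interpolator concentrates around an explicit diagonal matrix. This gives matching risk bounds and an exact benign overfitting condition (Theorem 1).

**C2)** We prove that the reweighting inflates every step size, and we compute the inflation up to constants (Theorem 2). The resulting upper bound has the form
$$\text{variance}+\text{shrinkage bias}+\text{cross-task bias}.$$

**C3)** We derive a risk floor of order $N^{-2}$ at context length $N$ and show that this order is attained. We also give spectra for which the risk stays of order one as $N\to\infty$, although the variance and the shrinkage bias vanish.

## 2 Problem Formulation and Methods

**Problem setup.** A task produces a prompt with $N$ context pairs $(x'_n,y'_n)$ and one query pair $(x,y)$. The learner sees the context and $x$, and predicts $y$. Pretraining uses one prompt from each of $M$ independent tasks.

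**Methods.** We use the linear attention model of [11, 15],
$$\hat y=x^\top\Gamma h=\langle z,\Gamma\rangle,\qquad h=\frac1N\sum_{n=1}^N y_n'x_n',\qquad z=xh^\top. \tag{1}$$
The vector $\Gamma h$ is one gradient step from zero on the context loss, with matrix step size $\Gamma$. Passing to $z$ is the reduction of [1]: the adaptation now sits in the feature, and the prediction is linear in the meta parameter. The pretraining and testing objectives are
$$\mathcal L(\Gamma)=\frac1M\sum_{m=1}^M(y_m-\langle z_m,\Gamma\rangle)^2,\qquad \mathcal R(\Gamma)=\mathbb E(y-\langle z,\Gamma\rangle)^2. \tag{2}$$
The excess risk is $\mathcal E(\Gamma)=\mathcal R(\Gamma)-\inf\mathcal R$.

## 3 Main Results: Benign Overfitting for In-Context Pretraining

### 3.1 In-context linear regression setting

**Definition 1 (Minimum-norm solution).** $\hat\Gamma$ is the minimizer of $\mathcal L$ with the smallest Frobenius norm. It is the limit of gradient descent on $\mathcal L$ started at zero.

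**Assumption 1 (Gaussian tasks).** Each task draws $\beta\sim\mathcal N(0,I)$. Given $\beta$, its $N+1$ pairs are independent, with $x\sim\mathcal N(0,Q)$, $y=\beta^\top x+\epsilon$, and independent noise $\epsilon\sim\mathcal N(0,\sigma^2)$, $\sigma>0$. Here $Q=\operatorname{diag}(\lambda_1\ge\lambda_2\ge\cdots)$ has $d\le\infty$ positive eigenvalues and $\operatorname{Tr}Q=1$.

**Assumption 2 (Overparameterization).** $d^2>M$.

**Assumption 3 (Nondegeneracy).** $N\ge3$, $d\ge50$, and $\lambda_{50}\ge\eta\lambda_1$ for a constant $\eta>0$.

Assumption 1 is the model of [11] after rotation and rescaling. Every fixed $Q$ of rank at least 50 satisfies the spectral part of Assumption 3. Throughout, $c,C,v_0,M_0$ and the constants in $\lesssim$ and $\asymp$ are positive and depend only on $(\sigma,\eta)$.

**Proposition 1 (Population and empirical solutions).** Let $s=1+\sigma^2$ and
$$\gamma_j=\frac{N}{s+(N+1)\lambda_j},\qquad \nu_j=\frac{\lambda_j}{\gamma_j},\qquad w_{ij}=\lambda_i\nu_j. \tag{3}$$
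The weight matrix $W=\mathbb E[z\otimes z]$ is diagonal with entries $w_{ij}$. With $\Gamma^\star=\operatorname{diag}(\gamma_j)$,
$$\mathcal E(\Gamma)=\|\Gamma-\Gamma^\star\|_W^2:=\sum_{i,j}w_{ij}(\Gamma-\Gamma^\star)_{ij}^2 .$$
Let $P_{-m}$ project onto the orthogonal complement of $\{z_{m'}:m'\ne m\}$. Almost surely $\mathcal L(\hat\Gamma)=0$ and
$$\hat\Gamma=\sum_{m=1}^My_m\psi_m,\qquad \psi_m=\frac{P_{-m}z_m}{\langle z_m,P_{-m}z_m\rangle}. \tag{4}$$

The population statement is due to [11]. Formula (4) is the classical dual basis expansion, which also underlies the negative second moment identity [24].

### 3.2 Main results

Define the implicit ridge parameter $\kappa>0$ and the variance $v$ by
$$\sum_{i,j}\frac{w_{ij}}{w_{ij}+\kappa}=M,\qquad v=\frac1M\sum_{i,j}\Big(\frac{w_{ij}}{w_{ij}+\kappa}\Big)^2. \tag{5}$$
The number $v$ plays the role of the effective rank expression in the variance bounds of [1, 2]. Define also
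$$q(z)=\sum_{i,j}\frac{\kappa}{w_{ij}+\kappa}\,z_{ij}^2,\qquad 
\bar\Gamma=\arg\min_\Gamma\ M\,\mathbb E\Big[\frac{(y-\langle z,\Gamma\rangle)^2}{q(z)}\Big]+\|\Gamma\|_F^2. \tag{6}$$
Thus $\bar\Gamma$ is a deterministic ridge solution in which each prompt has weight $1/q(z)$.

**Theorem 1 (Excess risk).** Suppose Assumptions 1–3 hold.

(a) With probability at least $1/16$, $\mathcal E(\hat\Gamma)\ge cv$.

(b) If $v\le v_0$ and $M\ge M_0$, then
$$\mathbb E\|\hat\Gamma-\bar\Gamma\|_W^2\le Cv\qquad\text{and}\qquad \mathbb E\,\mathcal E(\hat\Gamma)\asymp v+\mathcal E(\bar\Gamma).$$

(c) Let $M\to\infty$ with $(\sigma,\eta)$ fixed, and let $d,Q,N$ depend on $M$ in any way. Then $\mathcal E(\hat\Gamma)\to0$ in probability if and only if it does so in mean, and this happens if and only if the following condition holds.

> **Benign overfitting condition for ICL pretraining:** $\quad v\to0\quad$ and $\quad\mathcal E(\bar\Gamma)\to0$.

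To describe $\bar\Gamma$, let $\pi_j=M^{-1}\sum_i w_{ij}/(w_{ij}+\kappa)$. This is a probability vector by (5). Put
$$\delta=\sum_j\pi_j\frac{\lambda_j}{1+N\lambda_j},\qquad \omega=\sum_j\pi_j\frac{N\lambda_j^2+\operatorname{Tr}Q^2}{1+N\lambda_j},\qquad \rho_i=\delta+\frac{\omega}{1+N\lambda_i}. \tag{7}$$

**Theorem 2 (Step size inflation).** Under Assumptions 1–3, $\bar\Gamma$ is diagonal, and
$$\bar\Gamma_{ii}=\gamma_i(1+o_i)(1-\varsigma_i),\qquad o_i\asymp\rho_i>0,\qquad \varsigma_i\asymp\frac{\kappa}{\kappa+w_{ii}},\qquad 0<\varsigma_i<1. \tag{8}$$
Define the shrinkage bias and the cross-task bias by
$$\mathcal E_b=\sum_i\frac{N\lambda_i^2}{1+N\lambda_i}\Big(\frac{\kappa}{\kappa+w_{ii}}\Big)^2,\qquad \mathcal E_c=\sum_i\frac{N\lambda_i^2}{1+N\lambda_i}\,\rho_i^2 .$$
Each of $\mathcal E(\bar\Gamma)$, $\mathcal E_b$ and $\mathcal E_c$ is at most $C$ times the sum of the other two.

**Remark 1.**

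1) The quantities $v$ and $\mathcal E_b$ are the usual variance and bias of a Gaussian regression with covariance $W$ and parameter $\Gamma^\star$ [4, 5]. When both vanish, ICL pretraining is benign if and only if $\mathcal E_c\to0$.

2) We have $\delta\le\min\{\lambda_1,1/N\}$ and $\omega\le\lambda_1$, so $\mathcal E_c\le4\lambda_1^2$. The new term therefore vanishes for isotropic inputs as $d\to\infty$, which is the regime of [12, 13].

3) The restriction $N\ge3$ is necessary. For $N\in\{1,2\}$, $\mathbb E\,\mathcal E(\hat\Gamma)=\infty$ for every $Q$ and every $M<d^2$.

The inflation has a simple interpretation. Prompts with large labels have large $q(z)$ and receive little weight. They are also the prompts with the noisiest gradients $h$. The interpolator thus underestimates the gradient noise and takes steps that are too long.

### 3.3 Examples and discussion

We use the theorems to answer two questions.

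**Q1)** *Can more tasks or more parameters compensate for short contexts?*

**Q2)** *Are long contexts enough?*

**Short contexts.** The answer to Q1 is no.

**Corollary 1 (Risk floor).** Under Assumptions 1–3, if $M\ge C(1+N\lambda_1)/\lambda_1^4$, then with probability at least $1/16$,
$$\mathcal E(\hat\Gamma)\ge c\,\frac{N\lambda_1^6}{(1+N\lambda_1)^3}.$$

For $N\lambda_1\ge1$, the floor is of order $\lambda_1^3/N^2$. If $N$ is bounded, benign overfitting forces $\lambda_1\to0$. But $\mathcal E(0)\le N\lambda_1$, so in that case predicting zero is already asymptotically optimal. *With bounded contexts, overfitting can be benign only when the model has nothing to gain from the context.*

**Example 1 (The floor is attained).** Take a two-level spectrum, as in Example 1 of [1]. Let 50 eigenvalues equal $1/100$, and spread the remaining mass evenly. For $M\ge M_0$ and $d$ large enough in terms of $M$ and $N$,
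$$\mathbb E\,\mathcal E(\hat\Gamma)\asymp\frac1M+\frac1{N^2}.$$

**Long contexts.** For a fixed covariance, long contexts remove the obstruction. Let
$$d_k(\tau)=\sum_i\Big(\frac{\lambda_i}{\lambda_i+\tau}\Big)^k,\qquad \phi=\frac{d_2}{d_1}.$$
Then $\phi$ is the variance (5) of ordinary regression with covariance $Q$, as a function of the implicit ridge parameter.

**Corollary 2 (Fixed covariance).** Fix $Q$ with $d=\infty$, and let $N=N_M\ge3$. Then $\mathcal E(\hat\Gamma)\to0$ in probability if and only if $v\to0$ and $N_M\to\infty$. If $\phi(\tau)\to0$ as $\tau\to0$, then $v\to0$ for every sequence $N_M$.

For instance, the spectrum $\lambda_i\propto1/(i\log^2(i+1))$ is benign in regression [2]. It is benign in ICL pretraining exactly when the context length diverges, however slowly.

If $Q$ may vary, the answer to Q2 is no.

**Example 2 (Constant risk with long contexts).** Let $N\ge50$ and $M\ge N^4$. Take 50 eigenvalues equal to $1/150$ and $N$ eigenvalues equal to $1/(3N)$. Spread the remaining mass evenly over sufficiently many coordinates. Then $v+\mathcal E_b\lesssim N^{-2}$, but $\mathcal E(\hat\Gamma)\ge c$ with probability tending to one as $N\to\infty$.

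## 4 Proof Outline

Write $t=M\kappa=\mathbb Eq(z)$, and let $\|\cdot\|_p$ be the $L^p$ norm. For an orthogonal projection $P$, put $q_P(z)=\langle z,Pz\rangle$ and $A=W^{1/2}PW^{1/2}$. Theorem 1(a) comes from the query noise alone.

**Lemma 1 (Lower bound on the variance).** With probability at least $1/8$, $\sum_m\|\psi_m\|_W^2\ge cv$.

For the upper bound, note that rescaling a prompt changes neither $\hat\Gamma$ nor $\bar\Gamma$. Define
$$S=\sigma^2+\beta^\top Q\beta,\qquad R^2=\frac1S\sum_n (y_n')^2,\qquad (\bar z,\bar y)=\frac{\sqrt N}{R}(z,y).$$
The denominators in (4) do not concentrate, so we bound their negative moments.

**Lemma 2 (Negative moments).** We have $\|1/q(\bar z)\|_{12}\le C/t$. If $v\le v_0$, then also $\|1/q_P(\bar z)\|_{12}\le C/t$ for every fixed $P$ with $\dim\ker P\le M$.

Next we show that each denominator is close to the random variable $q$. The first claim below uses the PAC-Bayesian method of Oliveira [18] and Mourtada [19].

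**Lemma 3 (Leave-one-out projection).** Let $v\le v_0$ and $M\ge M_0$. Let $P$ project onto the orthogonal complement of $z_1,\dots,z_n$, where $n\in\{M-2,M-1\}$, and put $\Lambda=1+\|A\|/\kappa$. Then
$$\|\Lambda\,\mathbf 1\{\Lambda>C\}\|_{48}\le C/M,\qquad \|A\|_{\rm HS}\le\Lambda\kappa\sqrt{Mv}.$$
Conditionally on $P$, a fresh prompt satisfies $\|q_P(\bar z)-q(\bar z)\|_{12}\le C\Lambda t\sqrt v$.

**Lemma 4 (Mean and fluctuation).** If $v\le v_0$ and $M\ge M_0$, then
$$\|\mathbb E\hat\Gamma-\bar\Gamma\|_W^2\le Cv,\qquad \mathbb E\|\hat\Gamma-\mathbb E\hat\Gamma\|_W^2\le Cv.$$

Theorem 2 rests on an exact identity, (18) below, which writes the inflation as a sum of two positive terms. One compares contexts of lengths $N-2$ and $N$, and gives $\delta$. The other is minus the covariance between the label variance of a task and its weight, and gives $\omega$.

## 5 Conclusions and Limitations

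Viewing ICL pretraining as overparameterized meta learning yields an exact condition for benign overfitting. The variance and shrinkage bias of the weight matrix account for only part of it. Interpolation also reweights the tasks, and the resulting bias cannot be removed by adding tasks or parameters.

The analysis covers one linear attention layer in its convex parameterization, with Gaussian tasks and one query per task. For $v>v_0$ we prove a constant lower bound but no upper bound. Inflation and shrinkage in (8) have opposite signs and might cancel, which is why the exact condition is stated through $\bar\Gamma$. We have not optimized the constants or the index 50.

## References

[1] L. Chen, S. Lu, T. Chen. Understanding benign overfitting in gradient-based meta learning. NeurIPS, 2022.

[2] P. Bartlett, P. Long, G. Lugosi, A. Tsigler. Benign overfitting in linear regression. PNAS, 2020.

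[3] A. Tsigler, P. Bartlett. Benign overfitting in ridge regression. JMLR, 2023.

[4] T. Hastie, A. Montanari, S. Rosset, R. Tibshirani. Surprises in high-dimensional ridgeless least squares interpolation. Ann. Statist., 2022.

[5] C. Cheng, A. Montanari. Dimension free ridge regression. Ann. Statist., 2024.

[6] O. Shamir. The implicit bias of benign overfitting. COLT, 2022.

[7] S. Garg, D. Tsipras, P. Liang, G. Valiant. What can transformers learn in-context? NeurIPS, 2022.

[8] J. von Oswald et al. Transformers learn in-context by gradient descent. ICML, 2023.

[9] K. Ahn, X. Cheng, H. Daneshmand, S. Sra. Transformers learn to implement preconditioned gradient descent for in-context learning. NeurIPS, 2023.

[10] R. Zhang, S. Frei, P. Bartlett. Trained transformers learn linear models in-context. JMLR, 2024.

[11] J. Wu, D. Zou, Z. Chen, V. Braverman, Q. Gu, P. Bartlett. How many pretraining tasks are needed for in-context learning of linear regression? ICLR, 2024.

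[12] Y. Lu, M. Letey, J. Zavatone-Veth, A. Maiti, C. Pehlevan. Asymptotic theory of in-context learning by linear attention. PNAS, 2025.

[13] M. Letey, J. Zavatone-Veth, Y. Lu, C. Pehlevan. Pretrain–test task alignment governs generalization in in-context learning. arXiv:2509.26551.

[14] D. Kim, S. Choi, H. Jeon, J. H. Han. Landau theory of quenched criticality in linear in-context learning. arXiv:2608.28059.

[15] S. Frei, G. Vardi. Trained transformer classifiers generalize and exhibit benign overfitting in-context. ICLR, 2025.

[16] R. Magen, S. Shang, Z. Xu, S. Frei, W. Hu, G. Vardi. Benign overfitting in single-head attention. arXiv:2410.07746.

[17] In-context benign overfitting: A feature-selection model in in-context linear regression. Presented at ICLR 2026, iclr.cc/virtual/2026/10016015.

[18] R. Oliveira. The lower tail of random quadratic forms with applications to ordinary least squares. Probab. Theory Related Fields, 2016.

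[19] J. Mourtada. Exact minimax risk for linear least squares, and the lower tail of sample covariance matrices. Ann. Statist., 2022.

[20] A. Carbery, J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. Math. Res. Lett., 2001.

[21] S. Janson. *Gaussian Hilbert Spaces*. Cambridge, 1997.

[22] S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford, 2013.

[23] C. Finn, P. Abbeel, S. Levine. Model-agnostic meta-learning for fast adaptation of deep networks. ICML, 2017.

[24] T. Tao, V. Vu. Random matrices: Universality of ESDs and the circular law. Ann. Probab., 2010.

---

# Supplementary Material

## A Notations

Matrices such as $z$ and $\Gamma$ are treated as vectors with the Frobenius inner product, with coordinates $l=(i,j)$. For operators on this space, $\|\cdot\|$ is the operator norm and $\|\cdot\|_{\rm HS}$ is the Hilbert–Schmidt norm. The standard facts (F1)–(F4) are stated in Section F.

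Put $\tilde Q=\operatorname{diag}(\nu_j)$ and $K=\kappa(W+\kappa)^{-1}$. Then $q(z)=\langle z,Kz\rangle$, $v\le1$, and
$$\operatorname{Tr}(KW)=t,\qquad \|I-K\|_{\rm HS}=\sqrt{Mv},\qquad \|KW\|_{\rm HS}=\kappa\sqrt{Mv}.$$
Since $\nu_j/\lambda_j$ is nonincreasing in $j$,
$$\kappa\le\frac{\operatorname{Tr}W}{M}\le\frac{\nu_1}{M\lambda_1}. \tag{9}$$
For every projection $P$ we have $A\preceq W$, so
$$\operatorname{Tr}A=\operatorname{Tr}(AK)+\operatorname{Tr}(A(I-K))\le t+\|A\|_{\rm HS}\sqrt{Mv}. \tag{10}$$

## B Proof of Proposition 1

Given $\beta$, the context labels are independent $\mathcal N(0,S)$. Hence $R^2\sim\chi_N^2$, independently of $\beta$. Given also $y_n'$, the input $x_n'$ is Gaussian with mean $Q\beta y_n'/S$ and covariance $Q-Q\beta\beta^\top Q/S$. Therefore $f:=Nh/R$ satisfies
$$f\mid\beta,R\ \sim\ \mathcal N\big(RQ\beta,\ SQ-Q\beta\beta^\top Q\big). \tag{11}$$
In particular,
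$$\mathbb E[ff^\top\mid R]=(R^2-1)Q^2+sQ.$$
Since $\mathbb ER^4=N(N+2)$, this gives $\mathbb E hh^\top=\tilde Q$. The query input is independent of $(\beta,h)$, so $W=Q\otimes\tilde Q$ and $\mathbb E[yz]=Q^2$. Completing the square gives the formula for $\mathcal E$.

For fixed $\Theta\neq0$, $\langle z,\Theta\rangle$ is a nonzero Gaussian polynomial of degree at most four. It is nonzero almost surely by (F2). As $M<d^2$, the $z_m$ are thus linearly independent almost surely. Each $\psi_m$ lies in their span and satisfies $\langle\psi_m,z_{m'}\rangle=\mathbf 1\{m=m'\}$. This proves (4). ∎

We record some consequences of (11). Let $g$ be a standard Gaussian vector. Let $J$ be antisymmetric, with independent standard Gaussian entries above the diagonal. Comparing conditional means and covariances shows that $(\beta,R,f)$ can be realized as
$$f=(RQ+Q^{1/2}JQ^{1/2})\beta+\sigma Q^{1/2}g, \tag{12}$$
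with $\beta,R,J,g$ independent.

Given $R$, the feature $\bar z=xf^\top/\sqrt N$ is therefore a Gaussian polynomial of degree at most three. Its conditional second moment is at most $(1+R^2/N)W$. By (F1), for every $B\succeq0$ and $p\ge1$,
$$\|\langle\bar z,B\bar z\rangle\|_p\le C_p\operatorname{Tr}(BW). \tag{13}$$
For $N\ge3$ we also have $\mathbb E\bar z_{ii}^2\ge w_{ii}/2$ and $\mathbb E(N/R^2)^{4/3}\le C$. Since $y$ is independent of $R$, it follows that $\|\bar y\|_{8/3}\le C$.

## C Proof of Theorem 1

### C.1 Proof of Lemma 1

Let $V=\sum_m\|\psi_m\|_W^2$, $P=P_{-M}$ and $\varepsilon=M\|A\|_{\rm HS}^2/(\operatorname{Tr}A)^2$.

*Case 1: $\mathbb P(\varepsilon\ge v/64)\ge1/2$.* Given $P$, the polynomials $\|Pz_M\|_W^2$ and $q_P(z_M)$ have means $\|A\|_{\rm HS}^2$ and $\operatorname{Tr}A$. By (F2) and Markov's inequality, $\|\psi_M\|_W^2\ge c\varepsilon/M$ with conditional probability at least $1/2$. By symmetry, the expected fraction of indices with $\|\psi_m\|_W^2\ge cv/(64M)$ is at least $1/4$. With probability at least $1/8$ this fraction is at least $1/8$, which proves the claim.

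*Case 2: $\mathbb P(\varepsilon<v/64)>1/2$.* On this event, (10) gives $\operatorname{Tr}A\le t+\operatorname{Tr}A/8$. Hence $\operatorname{Tr}A\le2t$ and $\|A\|_{\rm HS}^2\le\kappa^2Mv/16$.

Give coordinate $l$ the mass $(w_l/(w_l+\kappa))^2\le1$. The total mass is $Mv$. Since $A_{ll}=w_lP_{ll}$, the coordinates with $P_{ll}>1/2$ have mass at most $4\|A\|_{\rm HS}^2/\kappa^2\le Mv/4$.

The coordinates with $\sum_mz_{m,l}^2>16Mw_l$ have expected mass at most $Mv/16$. Their mass is thus at most $Mv/4$ with probability at least $3/4$. So with probability at least $1/4$, at least $Mv/2$ coordinates belong to neither set.

The operator $\sum_m\psi_m\otimes z_m$ projects onto the span of all the features, so it dominates $I-P$. Each of the remaining coordinates therefore has $\sum_m\psi_{m,l}z_{m,l}\ge1/2$. By Cauchy–Schwarz, $w_l\sum_m\psi_{m,l}^2\ge1/(64M)$. Summing gives $V\ge v/128$. ∎

### C.2 Proof of Lemma 2

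Section D needs a slightly more general statement. In (11), we allow $R^2\sim\chi_\ell^2$ with $\ell\in\{N-2,N\}$. We also allow $S$ to be increased by an independent nonnegative variable of mean at most 4. In this generality we prove that $q(xf^\top)^{-1}$ and $q_P(xf^\top)^{-1}$ have $L^{12}$ norm at most $C/(Nt)$.

Let $\mathcal V=\ker P$ and
$$q'(z)=\operatorname{dist}(K^{1/2}z,K^{1/2}\mathcal V)^2.$$
A projection $\Pi$ of rank at most $M$ has $\operatorname{Tr}(\Pi KW)\le\sqrt M\|KW\|_{\rm HS}=t\sqrt v$. Since $K^{1/2}$ is a contraction,
$$q'\le\min\{q,q_P\},\qquad \mathbb E[q(z)-q'(z)]\le t\sqrt v. \tag{14}$$
It suffices to treat $q'$. For the claim about $q$, take $\mathcal V=\{0\}$.

*Blocks.* Let $I_1,\dots,I_{50}$ be the residue classes of the indices modulo 50. Let $\Pi_a$ keep the entries in $I_a\times I_a$, and put
$$q_a(z)=\operatorname{dist}(\Pi_aK^{1/2}z,\Pi_aK^{1/2}\mathcal V)^2\le q'(z).$$
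The numbers $\kappa w_{ij}/(\kappa+w_{ij})$ are nonincreasing in each index. Moving either index from 1 to 50 multiplies them by at least $\eta^2$. Any nonnegative nonincreasing sequence with $p_{50}\ge\eta^2p_1$ satisfies
$$\sum_ip_i\le49p_1+50\sum_{k\ge1}p_{50k}\le100\eta^{-2}\sum_{i\in I_a}p_i .$$
Applying this in both indices gives $\operatorname{Tr}(\Pi_aKW)\ge10^{-4}\eta^4t$. Projecting out $\Pi_aK^{1/2}\mathcal V$ removes at most $t\sqrt v$. So $\mathbb Eq_a(z)\ge ct$ if $v\le v_0$ or $\mathcal V=\{0\}$.

Define $B_a\succeq0$, supported on $I_a$, by $\mathbb E_x\,q_a(xf^\top)=f^\top B_af$. We have shown that $\operatorname{Tr}(B_a\tilde Q)\ge ct$.

*Decoupling.* Condition on $(\beta,S,R)$, and compare the law (11) with $\mathcal N(RQ\beta,SQ)$. After whitening, they differ in one direction, where the variance under (11) lies in $[\sigma^2/S,1]$. The density ratio is therefore at most $\sqrt S/\sigma$.

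Under the second law, the $q_a(xf^\top)$ are independent polynomials of degree at most four. Their means are at least
$$Y_a=R^2\beta^\top QB_aQ\beta+\sigma^2\operatorname{Tr}(B_aQ).$$
Let $\alpha=12/50<1/4$. Since $(q')^{-12}\le\prod_aq_a^{-\alpha}$, (F2) gives
$$\mathbb E[q'(xf^\top)^{-12}\mid\beta,S,R]\le C\sqrt S\,\prod_aY_a^{-\alpha}.$$
Given $R$, the $Y_a$ are independent quadratic polynomials, and $2\alpha<1/2$. Cauchy–Schwarz and (F2) give
$$\mathbb E[q'(xf^\top)^{-12}\mid R]\le C\prod_a\mathbb E[Y_a\mid R]^{-\alpha}.$$
Because $Q^2\preceq Q$, we have $R^2Q^2+\sigma^2Q\succeq c\min\{N,1+R^2\}\tilde Q$. Hence $\mathbb E[Y_a\mid R]\ge ct\min\{N,1+R^2\}$.

Finally, $\ell\ge N/3$ and $\mathbb P(R^2\le\ell/2)\le e^{-c\ell}$. These imply $\mathbb E\min\{N,1+R^2\}^{-12}\le CN^{-12}$. ∎

### C.3 Proof of Lemma 3

*Tail of $\Lambda$.* Fix $r\ge4$ and assume $v_0\le1/128$. The set $H=\{l:w_l>\kappa\}$ has at most $4Mv$ elements. Let $\mu$ be the centered Gaussian product measure with variances $1/(Mw_l)$ on $H$ and $1/(Mr\kappa)$ off $H$. Define
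$$Z=\int\mathbf 1\{\|\Xi\|_W\ge1\}\exp\Big(-\sqrt r\sum_{m\le n}\langle z_m,\Xi\rangle^2\Big)\,\mu(d\Xi).$$
If $\|\Xi\|_W\ge1$, then (F2) in degree eight gives $\mathbb Ee^{-\sqrt r\langle z,\Xi\rangle^2}\le Cr^{-1/16}$. Since $n\ge M/2$, we get $\mathbb EZ\le C^Mr^{-M/32}$.

Suppose that $\|A\|>r\kappa$ and $\sum_{m\le n}q(z_m)\le Mt\sqrt r$. As $\|A\|=\|PWP\|$, there is a $\Theta$ orthogonal to $z_1,\dots,z_n$ with $\|\Theta\|_W=1$ and $\|\Theta\|_F^2\le1/(r\kappa)$. Its squared Cameron–Martin norm for $\mu$ is at most $2M$.

Let $\zeta$ have independent centered Gaussian entries with variances $1/(Mr\max\{w_l,\kappa\})$. Let $\mu'$ be the law of $\Theta+\zeta$ conditioned on $\langle\Theta,W\zeta\rangle\ge0$. It is supported on $\{\|\Xi\|_W\ge1\}$. The conditioning does not change the mean of any even function of $\zeta$. We have
$$\mathrm{KL}(\mu'\|\mu)\le\log2+\tfrac12|H|\log r+M+\sqrt{2M}\le4M+2Mv\log r.$$
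The four terms come from the conditioning, the change of variance on $H$, the shift, and the cross term between the shift and $\zeta$. Also,
$$\sqrt r\int\sum_{m\le n}\langle z_m,\Xi\rangle^2\,d\mu'\le\frac{2}{t\sqrt r}\sum_{m\le n}q(z_m)\le2M.$$
Jensen's inequality under $\mu'$ now gives $Z\ge e^{-6M}r^{-2Mv}$. By Markov's inequality, this has probability at most $(Cr^{-1/64})^M$.

By (F1) and (F3) with $p=100$, the event $\sum_{m\le n}q(z_m)>Mt\sqrt r$ has probability at most $C(Mr)^{-50}$. For $r\ge C$ and $M\ge M_0$, we conclude that
$$\mathbb P(\Lambda>1+r)\le C(Mr)^{-50}.$$
Integrating proves the first claim. In particular, $\|\Lambda\|_{48}\le C$.

*Hilbert–Schmidt norm.* We have $\|K^{-1/2}PK^{-1/2}\|=\|PK^{-1}P\|=\Lambda$. Hence $P\preceq\Lambda K$ and $0\preceq A\preceq\Lambda KW$. This gives the second claim.

*Comparison with $q$.* By (10), $\operatorname{Tr}A\le t+\Lambda tv$. By (14), $q-q'$ and $q_P-q'$ are nonnegative quadratic forms. Their means at $z$ are at most $t\sqrt v$ and $t\sqrt v+\Lambda tv$. Applying (13) to each proves the last claim. ∎

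### C.4 Proof of Lemma 4

We use the bound $\|\bar\Gamma\|_W\le C$ from Section D, whose proof relies only on Sections B and C.2. Let $P=P_{-M}$. Let $(\bar z,\bar y)$ be the rescaled $M$th prompt, and abbreviate $q=q(\bar z)$ and $q_P=q_P(\bar z)$.

*Mean.* Put $e=\bar y-\langle\bar z,\bar\Gamma\rangle$, so that $\|e\|_{8/3}\le C$. The optimality condition for (6) is
$$\bar\Gamma=M\,\mathbb E[e\bar z/q].$$
The projection onto the orthogonal complement of all $M$ features is $P_+=P-(P\bar z\otimes P\bar z)/q_P$. By (4),
$$\hat\Gamma-\bar\Gamma=\sum_m(y_m-\langle z_m,\bar\Gamma\rangle)\psi_m-P_+\bar\Gamma .$$
Take expectations. Symmetry, the optimality condition, and the independence of $P$ from the last prompt give
$$\mathbb E\hat\Gamma-\bar\Gamma=\mathbb E[(\varphi_1+\varphi_2)P\bar z],\qquad \varphi_1=Me\,\frac{q-q_P}{q\,q_P},\qquad \varphi_2=\frac{\langle\bar z,P\bar\Gamma\rangle}{q_P}.$$
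By (13) and duality, every scalar random variable $\varphi$ satisfies
$$\|W^{-1/2}\mathbb E[\varphi\bar z]\|_F\le C\|\varphi\|_{4/3}.$$
In particular, $\|W^{-1/2}\bar\Gamma\|_F\le CM/t=C/\kappa$. So $\|P\bar\Gamma\|_W\le C\|A\|/\kappa\le C\Lambda$.

Conditionally on $P$, Hölder's inequality and Lemmas 2 and 3 give
$$\|\varphi_1\|_{4/3}\le C\Lambda\sqrt v/\kappa,\qquad \|\varphi_2\|_{4/3}\le C\Lambda/t.$$
Use $\|A\|\le\Lambda\kappa$ for the first term and $\|A\|\le\Lambda\kappa\sqrt{Mv}$ for the second. Then
$$\big\|\mathbb E[(\varphi_1+\varphi_2)P\bar z\mid P]\big\|_W\le C\|A\|\big(\|\varphi_1\|_{4/3}+\|\varphi_2\|_{4/3}\big)\le C\Lambda^2\sqrt v.$$
Averaging over $P$ proves the first claim. It also gives $\|\mathbb E\hat\Gamma\|_W\le C$.

*Fluctuation.* Let $\hat\Gamma_-$ be the minimum-norm interpolator of the first $M-1$ prompts. Then
$$\hat\Gamma-\hat\Gamma_-=(\bar y-\langle\bar z,\hat\Gamma_-\rangle)\,P\bar z/q_P .$$
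Put $\Delta=M\,\mathbb E\|\hat\Gamma-\hat\Gamma_-\|_W^2$. By (F3), $\mathbb E\|\hat\Gamma-\mathbb E\hat\Gamma\|_W^2\le\Delta$.

Condition on the first $M-1$ prompts. Apply Hölder's inequality to the squared residual, $q_P^{-2}$ and $\|P\bar z\|_W^2$, with exponents $4/3$, $6$ and $12$. This gives
$$\Delta\le\frac{CM}{t^2}\,\mathbb E\big[\|A\|_{\rm HS}^2(1+\|\hat\Gamma_-\|_W^2)\big]\le Cv\,\mathbb E\big[\Lambda^2(1+\|\hat\Gamma_-\|_W^2)\big]. \tag{15}$$

We first bound $\hat\Gamma_-$ crudely. Expand it as in (4), using rescaled prompts. In each term, the label has $L^{8/3}$ norm at most $C$, and the inverse denominator has $L^{12}$ norm at most $C/t$. By (13) and Lemma 3 with $n=M-2$, the $W$-norm of the numerator has $L^{48}$ norm at most $C\kappa\sqrt M$. Summing the terms gives
$$\big\|\,\|\hat\Gamma_-\|_W\big\|_{48/23}\le C\sqrt M.$$
Since $1/48+23/48=1/2$, Lemma 3 shows that $\Delta<\infty$ and
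$$\mathbb E[\Lambda^2\mathbf 1\{\Lambda>C\}\|\hat\Gamma_-\|_W^2]\le C.$$
On the complementary event, use
$$\mathbb E\|\hat\Gamma_-\|_W^2\le2\|\mathbb E\hat\Gamma\|_W^2+4\Delta.$$
Now (15) gives $\Delta\le Cv(1+\Delta)$. For $v_0$ small enough, $\Delta\le Cv$. ∎

### C.5 Completing the proof

Condition on everything except the query noises. By (4), $\mathcal E(\hat\Gamma)$ is a nonnegative quadratic polynomial in those noises, with mean at least $\sigma^2V$. By (F2), it exceeds $cV$ with probability at least $1/2$. Lemma 1 then gives (a).

Lemma 4 gives the first bound in (b). The triangle inequality yields
$$\mathbb E\mathcal E(\hat\Gamma)\le Cv+2\mathcal E(\bar\Gamma),\qquad \mathcal E(\bar\Gamma)\le Cv+2\,\mathbb E\mathcal E(\hat\Gamma).$$
By (a), $v\lesssim\mathbb E\mathcal E(\hat\Gamma)$. This proves (b).

For (c), the condition implies convergence in mean by (b), and hence convergence in probability. Conversely, convergence in probability forces $v\to0$ by (a). Then $\|\hat\Gamma-\bar\Gamma\|_W\to0$ in probability by (b), so $\mathcal E(\bar\Gamma)\to0$. ∎

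## D Proof of Theorem 2

### D.1 Diagonal form and shrinkage

The objective in (6) is finite by Lemma 2 and the moment bounds of Section B, and it is strongly convex.

Flipping the sign of one query coordinate preserves the joint law of $(x,\beta,h)$. So does flipping the signs of $\beta_j$ and $h_j$ together. Neither operation changes $q(z)$. The normal equations therefore decouple, $\bar\Gamma$ is diagonal, and
$$\bar\Gamma_{ii}=\frac{Mb_i}{1+Ma_i},\qquad a_i=\mathbb E\frac{x_i^2h_i^2}{q(z)},\qquad b_i=\mathbb E\frac{x_i^2\beta_ih_i}{q(z)}.$$
Applying (F4) to $\bar z_{ii}^2/q(\bar z)$ gives $a_i\asymp w_{ii}/t$. Thus the product formula in (8) holds with
$$\varsigma_i=\frac1{1+Ma_i}\asymp\frac{\kappa}{\kappa+w_{ii}},\qquad o_i=\frac{b_i-\gamma_ia_i}{\gamma_ia_i}.$$
Note that $\gamma_ia_i\asymp\lambda_i^2/t$. It remains to estimate $b_i-\gamma_ia_i$.

### D.2 An exact identity

Put
$$c_j=\sum_{i'}\frac{\kappa\,x_{i'}^2}{\kappa+w_{i'j}},\qquad T_\ell=\sum_jc_jf_j^2,$$
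where $f$ follows (11) with $R^2\sim\chi_\ell^2$. Then $q(z)=R^2T_N/N^2$ and $\bar c_j:=\mathbb Ec_j=t\pi_j/\nu_j$.

Add a coordinate with index 0, and define the unit vector
$$u=S^{-1/2}(\sigma,\sqrt{\lambda_1}\beta_1,\sqrt{\lambda_2}\beta_2,\dots).$$
By (11), we may write $f_j=\sqrt{S\lambda_j}\,\xi_j$, where $\xi=Ru+(I-uu^\top)g$. Put $G=\sum_{j\ge1}c_j\lambda_j\xi_j^2$, so that $T_\ell=SG$. For $\ell=N$,
$$a_i=\lambda_i\,\mathbb E\frac{x_i^2\xi_i^2}{G},\qquad b_i=N\,\mathbb E\frac{x_i^2u_i\xi_i}{RG}.$$

Condition on $(x,\beta)$. On even functions, the law of $\xi$ agrees with the standard Gaussian law reweighted in proportion to $|u^\top\xi|^{\ell-1}$. For $\tau>0$, set
$$r_0=1,\qquad r_j=\frac1{1+\tau c_j\lambda_j},\qquad D=\prod_jr_j^{1/2},\qquad U=\sum_{j\ge0}r_ju_j^2 .$$
Multiplying the standard Gaussian law by $e^{-\tau G/2}$ gives $D$ times $\mathcal N(0,\operatorname{diag}(r_j))$. Under the latter law, $Y=u^\top\xi$ has variance $U$. Given $Y$, the coordinate $\xi_i$ has mean $r_iu_iY/U$ and variance $r_i-r_i^2u_i^2/U$.

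It follows that $\mathbb E[e^{-\tau G/2}\mid x,\beta]=DU^{(\ell-1)/2}$. Integrating in $\tau$,
$$\mathbb E[T_\ell^{-p}\mid x,\beta]=\frac1{(2S)^p}\int_0^\infty\tau^{p-1}DU^{(\ell-1)/2}\,d\tau,\qquad p=1,2. \tag{16}$$
Now take $\ell=N$ and $k=(N-1)/2$. Using $R=u^\top\xi$ and $\mathbb E|g_1|^{N+1}=N\,\mathbb E|g_1|^{N-1}$, we get in the same way
$$\mathbb E[\xi_i^2e^{-\tau G/2}\mid x,\beta]=Dr_i(U^k+2kr_iu_i^2U^{k-1}),$$
$$\mathbb E[u_i\xi_iR^{-1}e^{-\tau G/2}\mid x,\beta]=Dr_iu_i^2U^{k-1}.$$

The quantities $D$ and $r_j$ do not depend on $\beta$, and $\beta_i\,\partial U/\partial\beta_i=2u_i^2(r_i-U)$. Gaussian integration by parts in $\beta_i$ therefore gives
$$\mathbb E_\beta[U^k+2kr_iu_i^2U^{k-1}]=\mathbb E_\beta[(\beta_i^2+2ku_i^2)U^k].$$
Since $u_i^2=\lambda_i\beta_i^2/S$, we obtain
$$a_i=\frac{\lambda_i}2\int_0^\infty\mathbb E\Big[x_i^2\beta_i^2Dr_iU^k\,\frac{S+(N-1)\lambda_i}{S}\Big]d\tau,$$
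$$b_i=\frac{N\lambda_i}2\int_0^\infty\mathbb E\Big[\frac{x_i^2\beta_i^2Dr_iU^{k-1}}{S}\Big]d\tau .$$

These integrals are expectations in a larger model. To *triple* coordinate $i$, add two coordinates to $\beta$ and $f$, each with eigenvalue $\lambda_i$ and coefficient $c_i$. This multiplies $D$ by $r_i$, and replaces $\beta_i^2$ by a $\chi_3^2$ variable in $S$ and $U$.

Let $\mathbb E_i$ denote expectation after tripling $i$ and replacing $x_i^2$ by $\lambda_i\chi_3^2$ in all the $c_j$. The identity $\mathbb E[\chi_1^2F(\chi_1^2)]=\mathbb EF(\chi_3^2)$, together with (16) in the larger model, gives
$$a_i=\lambda_i^2\,\mathbb E_i\frac{S+(N-1)\lambda_i}{T_N},\qquad b_i=N\lambda_i^2\,\mathbb E_i\frac1{T_{N-2}}. \tag{17}$$
Finally, $\mathbb E_iS+(N-1)\lambda_i=s+(N+1)\lambda_i=N/\gamma_i$. Hence
$$\frac{b_i-\gamma_ia_i}{N\lambda_i^2}=\underbrace{\mathbb E_i\frac1{T_{N-2}}-\mathbb E_i\frac1{T_N}}_{\mathcal I_1}+\frac{\gamma_i}N\underbrace{\Big(-\operatorname{Cov}_i\Big(S,\frac1{T_N}\Big)\Big)}_{\mathcal I_2}. \tag{18}$$

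### D.3 Size of the two terms

After at most two triplings, and for $\ell\in\{N-2,N\}$,
$$\|T_\ell\|_2\le CNt,\qquad \|1/T_\ell\|_{12}\le C/(Nt). \tag{19}$$
The first bound follows from $\|c_j\|_2\le C\bar c_j$, $\|f_j^2\|_2\le CN\nu_j$, the independence of $c_j$ and $f_j$, and $\sum_j\bar c_j\nu_j=t$. For the second, discard the added coordinates and the added part of $x_i^2$. This only decreases $T_\ell$, and what remains is covered by Section C.2.

In the larger models, the mean of $c_j$ stays between $\bar c_j$ and $3\bar c_j$. Sums of nonnegative terms over the enlarged index set change by at most a constant factor.

*The term $\mathcal I_1$.* We have
$$1-U=\frac\tau S\sum_jc_j\lambda_j^2r_j\beta_j^2.$$
Insert this into (16). Writing $\mathbb E_{ij}$ for expectation after a further tripling of coordinate $j$, we get
$$\mathcal I_1=2\sum_j\lambda_j^2\,\mathbb E_{ij}\frac{c_j}{T_{N-2}^2}\asymp\frac{\sum_j\lambda_j^2\bar c_j}{(Nt)^2}\asymp\frac{\delta}{Nt}.$$
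The middle step uses (19) and (F4).

*The term $\mathcal I_2$.* Use (12) in the larger model, and condition on $(x,R,J)$. With $\zeta=(\beta,g)$, write $T_N=\zeta^\top B\zeta$ and $S=\sigma^2+\zeta^\top Q_0\zeta$, where $Q_0=Q\oplus0$. The conditional mean of $S$ is constant, so $-\mathcal I_2$ is the mean of the conditional covariance.

Work in an eigenbasis of $B$. The off-diagonal entries of $Q_0$ contribute nothing, by sign symmetry. Integration by parts gives
$$\mathcal I_2=2\,\mathbb E_i\sum_a(Q_0)_{aa}B_{aa}\frac{\zeta_a^2}{T_N^2}.$$
Conditionally, $\zeta_a^2T_N^{-2}$ has the same mean as $(T_N+B_{aa}\chi_2^2)^{-2}$, with an independent $\chi_2^2$ variable. This mean is at most that of $T_N^{-2}$, and by Jensen's inequality it is at least $(3\operatorname{Tr}B)^{-2}$. Therefore
$$\frac29\,\mathbb E_i\frac{X}{(\operatorname{Tr}B)^2}\le\mathcal I_2\le2\,\mathbb E_i\frac X{T_N^2},$$
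where
$$X=\operatorname{Tr}(Q_0B)=\sum_jc_j\Big(R^2\lambda_j^3+\lambda_j\sum_{j'\ne j}J_{jj'}^2\lambda_{j'}^2\Big).$$
The triangle inequality gives $\|X\|_2\le C\,\mathbb E_iX$. Since $\operatorname{Tr}B$ is a conditional mean of $T_N$, we have $\|\operatorname{Tr}B\|_2\le\|T_N\|_2$. By (19) and (F4),
$$\mathcal I_2\asymp\frac{\sum_j\bar c_j\lambda_j(N\lambda_j^2+\operatorname{Tr}Q^2)}{(Nt)^2}\asymp\frac{\omega}{Nt}.$$

*Conclusion.* Insert both estimates into (18), and use $\gamma_i/N\asymp1/(1+N\lambda_i)$. This gives $b_i-\gamma_ia_i\asymp\lambda_i^2\rho_i/t$, and so $o_i\asymp\rho_i$.

Since $\rho_i\le2$ and $\|\Gamma^\star\|_W^2=\sum_i\lambda_i^2\gamma_i\le1$, we have $\|\bar\Gamma\|_W\le C$. Finally,
$$\mathcal E(\bar\Gamma)=\sum_i\lambda_i^2\gamma_i\big(o_i-\varsigma_i(1+o_i)\big)^2,\qquad \lambda_i^2\gamma_i\asymp\frac{N\lambda_i^2}{1+N\lambda_i}. \tag{20}$$
The three comparisons follow from the triangle inequality in this weighted norm. ∎

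## E Proofs of the Corollaries and Examples

**Corollary 1.** Let $\theta=\lambda_1^2/(1+N\lambda_1)$, so that $\theta\le1/N$. Since $\operatorname{Tr}Q^2\ge\lambda_1^2$,
$$\rho_1\ge\sum_j\pi_j\frac{\lambda_j+\theta}{1+N\lambda_j}\ge\theta.$$
By (9), $\varsigma_1\le C/(M\lambda_1^2)$. The hypothesis on $M$ therefore gives $o_1-\varsigma_1(1+o_1)\ge c\theta$. By (20),
$$\mathcal E(\bar\Gamma)\ge c\Phi,\qquad \Phi:=\frac{N\lambda_1^6}{(1+N\lambda_1)^3}\le1.$$
Fix a small constant $c'\le v_0$. If $v\ge c'\Phi$, apply Theorem 1(a). Otherwise, Theorem 1(b) and Markov's inequality give $\|\hat\Gamma-\bar\Gamma\|_W^2\le\mathcal E(\bar\Gamma)/4$ with probability at least $1/2$. On that event, $\mathcal E(\hat\Gamma)\ge\mathcal E(\bar\Gamma)/4$. ∎

**Corollary 2.** Necessity of $v\to0$ is Theorem 1(a). If $N_M$ has a bounded subsequence, Corollary 1 rules out convergence.

Conversely, suppose that $v\to0$ and $N_M\to\infty$. We have $\kappa\le C/M$, $w_{ii}\ge\lambda_i^3$ and $\rho_i\le1/N+1/(1+N\lambda_i)$. The $i$th terms of $\mathcal E_b$ and $\mathcal E_c$ thus tend to zero, and they are at most $4\lambda_i$. Dominated convergence and Theorems 1 and 2 give consistency.

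For the last claim, write $v=\sum_j\pi_j\phi(\tau_j)$, where $\tau_j=\kappa/\nu_j$ and $\pi_j=d_1(\tau_j)/M$. Fix $L>1$. Indices with $\tau_j<1/L$ contribute at most $\sup_{\tau<1/L}\phi(\tau)$. Indices with $\tau_j>L$ contribute at most $1/L$.

Every other index has $\pi_j\le L/M$ and $\lambda_j\ge\lambda_1\tau_1/L$. There are at most $(1+L/\lambda_1)^2d_2(\tau_1)$ such indices. Since $M\ge d_1(\tau_1)$, they contribute at most $L(1+L/\lambda_1)^2\phi(\tau_1)$. By (9), $\tau_1\le1/(M\lambda_1)$. Let $M\to\infty$ and then $L\to\infty$.

For $\lambda_i\propto1/(i\log^2(i+1))$ and $\tau\in[\lambda_{k+1},\lambda_k]$, we have $d_2(\tau)\asymp k$ and $d_1(\tau)\asymp k\log(k+1)$. So $\phi(\tau)\to0$ for this spectrum. ∎

**Examples 1 and 2.** In both examples $\eta=1$ and $\nu_1\asymp\operatorname{Tr}W\asymp1$. Let $d\to\infty$ with $M$ and $N$ fixed. The entries $w_{ij}$ involving a flat coordinate tend to zero uniformly, while their total mass stays at least $c$. Hence $\kappa\asymp1/M$. The contributions of the flat coordinates to $v$, $\mathcal E_b$ and the outer sum in $\mathcal E_c$ tend to zero.

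In Example 1, this gives $v\asymp1/M$, $\mathcal E_b\lesssim M^{-2}$ and $\mathcal E_c\lesssim N^{-2}$, which proves the upper bound. Theorem 1(a) gives the lower bound $c/M$. Corollary 1 gives the lower bound $c/N^2$ when $M\ge CN$. When $M<CN$, we have $N^{-2}\lesssim1/M$.

In Example 2, $v\lesssim N^2/M$ and $\mathcal E_b\lesssim(N^3/M)^2$. The flat coordinates give $\pi_1\ge c\nu_1/t\ge c$, so $\omega\ge c$. The $N$ middle eigenvalues then give $\mathcal E_c\ge c$. By Theorem 2, $\mathcal E(\bar\Gamma)\ge c$ for large $N$. Theorem 1(b) and Markov's inequality finish the proof. ∎

**Remark 1(3).** Let $N\le2$ and $P=P_{-M}$. For $R\le1$, the conditional second moment of $\bar z$ given $R$ lies between $cW$ and $CW$. As in Case 1 of Section C.1,
$$\mathbb E[\|\psi_M\|_W^2\mid P,R]\ge\frac{c}{R^2}\,\frac{\|A\|_{\rm HS}^2}{(\operatorname{Tr}A)^2}.$$
Here $A\ne0$, and $\mathbb E[R^{-2}\mathbf 1\{R\le1\}]=\infty$. Hence $\mathbb E\mathcal E(\hat\Gamma)\ge\sigma^2\,\mathbb EV=\infty$. ∎

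## F Auxiliary Lemmas

In (F1) and (F2), $F$ is a nonzero polynomial of degree at most $k$ in independent standard Gaussian variables. The constants do not depend on the number of variables. Both statements therefore extend to $L^2$ limits of such polynomials, which covers $d=\infty$.

**(F1) Hypercontractivity [21].** For every $p\ge1$, $\|F\|_p\le C_{k,p}\,\mathbb E|F|$.

**(F2) Carbery–Wright inequality [20].** For every $\varepsilon>0$,
$$\mathbb P(|F|\le\varepsilon\,\mathbb E|F|)\le C_k\varepsilon^{1/k}.$$
Consequently, $\mathbb E|F|^{-\alpha}\le C_{k,\alpha}(\mathbb E|F|)^{-\alpha}$ for $0<\alpha<1/k$.

**(F3) Efron–Stein and Marcinkiewicz–Zygmund inequalities [22].** Let $Z$ be a square-integrable function of independent variables, and let $Z_m$ be any square-integrable function of all but the $m$th. Then
$$\mathbb E\|Z-\mathbb EZ\|^2\le\sum_m\mathbb E\|Z-Z_m\|^2.$$
This holds in a Hilbert space by summing over coordinates. For i.i.d. centered real $X_m$ and $p\ge2$,
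$$\Big\|\sum_{m\le n}X_m\Big\|_p\le C_p\sqrt n\,\|X_1\|_p.$$

**(F4) Ratios.** Let $X\ge0$ satisfy $\|X\|_2\le C\,\mathbb EX$, let $Y>0$, and let $p\in\{1,2\}$.

- If $\|1/Y\|_4\le C/\mu$, then $\mathbb E[X/Y^p]\lesssim\mathbb EX/\mu^p$.
- If $\|Y\|_2\le C\mu$, then $\mathbb E[X/Y^p]\gtrsim\mathbb EX/\mu^p$.

*Proof.* The first claim is Cauchy–Schwarz. For the second, Jensen's inequality under the measure weighted by $X$ gives
$$\mathbb E[X/Y^p]\ge\frac{(\mathbb EX)^{p+1}}{(\mathbb E[XY])^p},$$
and $\mathbb E[XY]\le\|X\|_2\|Y\|_2$. ∎
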